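\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf A Dimension Gap for Linearly-Solvable\\ Multi-Team Road Traffic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean-field routing game among $L$ teams reduces to a linear recursion when drivers pay the log-population tax. We ask which other taxes on turning fractions allow a reduction to linear equations. The equations may carry extra unknowns at every node, couple neighboring nodes both forward and backward in time, and depend on the network. We assume that the one-step game is well posed, that it is nondegenerate at one type of intersection, and that the charges there satisfy a one-sided bound. No differentiability is assumed. We prove a dichotomy. Either the costs-to-go obey the log-population recursion, and $L$ unknowns per node suffice, or no fixed number of unknowns per node yields the equilibrium on all networks, even to a certain constant accuracy. In the second case, exact solution on $n$ links needs $\Omega(n^{1/6})$ unknowns per node, and $\Theta(n)$ for backward recursions. In the first case, at intersections with three or more exits, a tax that is a one-to-one function of each link's own usage must be the log-population tax, up to constant tolls.
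\end{abstract}

\section{Introduction}

A toll is useful to a Traffic System Operator (TSO) only if the equilibrium it induces can be predicted. For a large population of drivers, this usually means solving the coupled nonlinear equations of a Mean-Field Game (MFG). The log-population tax of \cite{tnj,tnpj} avoids the difficulty, and Pedram and Tanaka \cite{pt} extended it to $L$ teams with different destinations and costs. Their tax is specified by an invertible matrix $A$ and a nominal policy $R$. If $V^i\in\R^L$ lists the teams' costs-to-go at node $i$, their algorithm amounts to
\begin{equation}\label{eq:intro}
z^i=\sum_j R^{ij}e^{-A^{-1}C^{ij}}\odot z^j,\qquad z^i=e^{-A^{-1}V^i},
\end{equation}
where $C^{ij}$ lists the travel costs, and both $\odot$ and the exponential act entrywise. Linearity allows solutions to be superposed, long horizons to be handled by matrix products, and costs-to-go to be estimated by sampling paths.

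The same exponential substitution underlies linearly-solvable control \cite{todorov,kappen} and the recursive logit model \cite{ffk}. It has been carried over to risk-sensitive control \cite{dt} and to general-sum games \cite{soper}, most recently in continuous time \cite{tomar}. These works give sufficient conditions. Dvijotham and Todorov \cite[Sec.~5]{dt} ask whether their family is the most general linearly-solvable one. For a TSO the corresponding question is a practical one, since the logarithm diverges on a nearly empty road, and (\ref{eq:intro}) uses the same $A$ throughout the city.

Converse results are known once the form of the answer is prescribed. A mean that becomes arithmetic after a scalar substitution and commutes with translations is exponential or arithmetic \cite[Ch.~III]{hlp}, and \cite{ks} reaches a similar conclusion for law-invariant, time-consistent risk measures. For vector equations of Burgers type, linearizing substitutions are tied to finite-dimensional algebras \cite{svin}. However, a linear method need not be a substitution. The variance of a path cost becomes linear once an extra unknown is added. The resistance of a series-parallel circuit obeys a nonlinear recursion, yet it is found from Kirchhoff's linear equations, which couple nodes in both directions. One may also be content with an approximation. We know of no earlier converse that covers these possibilities.

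This paper provides one. We consider taxes that depend on the turning fractions at an intersection, under the three assumptions of Section~\ref{sec:problem}: well-posedness, nondegeneracy, and a one-sided bound. We admit every nonsingular linear system with $d$ unknowns per node whose equations couple neighboring nodes and depend continuously on the local costs. The main result is that a mechanism either has a recursion of the form (\ref{eq:intro}), with possibly different weights in each coordinate, or cannot be solved on all networks with any fixed $d$, even approximately. We also answer the question of \cite{dt} at the level of Bellman equations, under the nondegeneracy assumption.

The lower bounds count the real parameters that can cross a cut. This idea comes from Nechiporuk \cite{nech} and Abelson \cite{abelson}, and the Borsuk--Ulam theorem is used for a related purpose in \cite{wagstaff}. The obstruction we isolate is a continuous version of the failure of the \emph{term condition} of universal algebra. In its absence we construct a group, in the manner of the theory of abelian algebras \cite{fm} and of additive utility \cite{debreu}. Smoothness then comes from Goldbring's solution of Hilbert's fifth problem for local groups \cite{goldbring}.

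Section~\ref{sec:problem} describes the game and the linear solvers. Section~\ref{sec:main} presents the results, Section~\ref{sec:ill} applies them to specific tolls, and Section~\ref{sec:conc} concludes. The longer proofs are in the Appendix.

\section{Problem Formulation}\label{sec:problem}

A \emph{network} is a finite time-expanded traffic graph. Its nodes lie in layers $0,\dots,T$, and each node $i$ outside the last layer has links, called exits, to a nonempty set $\mathcal V(i)$ of nodes in the next layer. The drivers form $L$ teams, and we work in the large population limit. Throughout, $|\cdot|$ is the maximum norm and $\one=(1,\dots,1)$.

\subsection{Routing policy}
At a node with $J$ exits, let $Q^j_l$ be the fraction of team $l$ that takes exit $j$. We write $Q^j=(Q^j_l)_{l\le L}$, so a policy $Q=(Q^1,\dots,Q^J)$ satisfies $Q^j\ge0$ and $\sum_jQ^j=\one$. It is \emph{interior} if all its entries are positive.

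\subsection{Cost functions and tax mechanisms}

\subsubsection{Travel cost}
Link $(i,j)$ has a cost vector $C^{ij}\in\R^L$, with one entry per team.

\subsubsection{Congestion cost}
A \emph{type} of intersection $\theta$ consists of a number of exits $J$ and continuous taxes $\pi^j(Q)\in\R^L$, $j\le J$. They are defined on a set of policies that includes all interior ones. A \emph{mechanism} is any family of types that includes the \emph{through} type, with $J=1$ and no tax. Every non-terminal node of a network is assigned a type. The mechanism of \cite{pt} has one type for each positive probability vector $R$, namely
\begin{equation}\label{eq:logtax}
\pi^j(Q)=A\log(Q^j/R^j),\qquad Q\text{ interior}.
\end{equation}

Let $v=(v^1,\dots,v^J)$, where $v^j\in\R^L$ is the cost of leaving by exit $j$ before the present tax. A pair $(Q,V)$ solves the \emph{one-step game} if, for all $l$ and $j$,
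\begin{equation}\label{eq:wardrop}
V_l\le v^j_l+\pi^j_l(Q),\quad\text{with equality if }Q^j_l>0.
\end{equation}

\begin{assumption}\label{as1}
For each type $\theta$ and each $v$, (\ref{eq:wardrop}) has exactly one solution $(G_\theta(v),F_\theta(v))$, and $F_\theta$ is continuous.
\end{assumption}

Uniqueness implies that, for all $c\in\R^L$,
\begin{equation}\label{eq:trans}
F_\theta(v^1+c,\dots,v^J+c)=F_\theta(v)+c.
\end{equation}
As in \cite{tnpj,pt}, we consider the mean-field equilibrium in which (\ref{eq:wardrop}) holds at every node. Thus $V^i=0$ on the last layer, and at a node $i$ of type $\theta$,
\[
Q^i=G_\theta(v),\quad V^i=F_\theta(v),\quad v=(C^{ij}+V^j)_{j\in\mathcal V(i)}.
\]
The remaining assumptions concern a single type.

\begin{assumption}\label{as2}
There are a type $\theta_0$ with $J\ge2$ and a point $\bar v$, with $G_{\theta_0}(\bar v)$ interior, such that
\[
x\diamond y:=F_{\theta_0}(\bar v^1+x,\bar v^2+y,\bar v^3,\dots,\bar v^J)-F_{\theta_0}(\bar v)
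\]
is, near $(0,0)$, one-to-one in $x$ for fixed $y$ and one-to-one in $y$ for fixed $x$.
\end{assumption}

\begin{assumption}\label{as3}
For some invertible matrix $B$, the entries of $B(x\diamond0)$ are bounded above over $x\in\R^L$.
\end{assumption}

Assumption~\ref{as2} says that a small change in the cost of either exit is felt by some team. With $B=I$, Assumption~\ref{as3} says that drivers can avoid exit 1 at a bounded price. The tax (\ref{eq:logtax}) satisfies all three assumptions, with $B=A^{-1}$.

We call a type \emph{link-based} if $\pi^j(Q)=h^j(Q^j)$ for one-to-one maps $h^j$.

\begin{lemma}\label{lem:as}
Let Assumption~\ref{as1} hold. A link-based type satisfies Assumption~\ref{as2} for any two of its exits. If the taxes of $\theta_0$ are bounded above, Assumption~\ref{as3} holds.
\end{lemma}
\begin{proof}
For interior $Q$, the map $(Q,V)\mapsto(V-\pi^j(Q))_j$ is continuous and one-to-one between manifolds of dimension $LJ$. By invariance of domain, the set of $v$ with an interior equilibrium is open. Suppose two of its points differ only in exit $j$ and have the same $V$. Their taxes, and hence their policies, agree on all other exits. The policies then agree on exit $j$ too, so the points coincide. The second claim follows from $V\le v^2+\pi^2(Q)$.
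\end{proof}

\subsection{Linear solvers}
Fix a network and a bound $\bar C$, and consider all cost assignments with $|C^{ij}|\le\bar C$. Let $C^i$ collect the costs of the links entering or leaving $i$. Let $\mathcal N(i)$ consist of $i$, its predecessors and its successors.

\begin{definition}\label{def:solver}
A \emph{linear solver of dimension $d$} consists of a system
\begin{equation}\label{eq:solver}
\sum_{j\in\mathcal N(i)}M^{ij}(C^i)z^j=b^i(C^i)\quad\text{for all nodes }i,
\end{equation}
and of read-outs $\hat Q^i=\Psi^i\big(C^i,(z^j)_{j\in\mathcal N(i)}\big)$. Here $z^i,b^i\in\R^d$ and $M^{ij}\in\R^{d\times d}$. The maps $M^{ij}$ and $b^i$ are continuous, the maps $\Psi^i$ are arbitrary, and (\ref{eq:solver}) has exactly one solution for each cost assignment. The \emph{error} is the supremum of $|\hat Q^i-Q^i|$ over non-terminal nodes and cost assignments. The solver is \emph{exact} if its error is zero. It is \emph{backward} if (\ref{eq:solver}) has the form $z^i=b^i+\sum_{j\in\mathcal V(i)}M^{ij}z^j$.
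\end{definition}

All these maps may be tailored to the node, the whole network and the mechanism. The unknown $z^i$ need not be a function of $V^i$.

\section{Main Results}\label{sec:main}

\subsection{The dimension gap}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as1}--\ref{as3}, exactly one of the following holds.

(a) There are an invertible matrix $A$, common to all types, and nonnegative vectors $r^j_\theta\in\R^L$ such that
\begin{equation}\label{eq:main}
e^{-A^{-1}F_\theta(v)}=\sum_jr^j_\theta\odot e^{-A^{-1}v^j}\quad\text{for all }\theta,v.
\end{equation}
For every $\bar C$, every network has an exact backward solver of dimension $L$.

(b) There are $\bar C,K,\epsilon>0$, depending only on the mechanism, such that for every $d\ge1$:
\begin{itemize}
\item[(i)] some tree network with at most $Kd$ links has no exact backward solver of dimension $d$;
\item[(ii)] some network with at most $Kd^6$ links has no exact linear solver of dimension $d$;
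\item[(iii)] on some network, every linear solver of dimension $d$ has error greater than $\epsilon$.
\end{itemize}
\end{theorem}

The order in (i) is optimal. On $n$ links, a backward solver of dimension $Ln$ can pass every downstream cost upstream in its own coordinate, multiplied by a known number of paths. Thus, in case (b), a backward linear recursion improves on listing the input by at most a constant factor in the worst case.

\subsection{Lower bounds}
A \emph{tree function} is built from variables and constants in $\R^L$ by applying translations and the maps $F_\theta$, with each variable used at most once. For example, $x\diamond y$ is a tree function.

Each tree function is the cost-to-go at the root of a tree network. A map $F_\theta$ becomes a node of type $\theta$ with cost-free exits, and a translation becomes a through node. A variable or constant becomes the cost of a final link leaving a through node. Cost-free through nodes pad the branches to equal length.

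\begin{definition}
A \emph{switch} is a tree function $g(x,y)$, whose variables are split into two groups, together with a continuous path $x(s)$, $0\le s\le1$, and points $y^0,y^1$, such that
\begin{gather*}
g(x(s),y^0)=0\ \text{ for all }s,\\
g(x(0),y^1)=0,\qquad g(x(1),y^1)\ne0.
\end{gather*}
A \emph{gate} is a tree function $f$ of one variable with $f(0)=0$, together with $\sigma>0$, such that each sufficiently small $u\neq0$ satisfies $f(\xi+u)-f(\xi)\ne f(u)$ for some $|\xi|\le\sigma$.
\end{definition}

In a switch, the costs $y$ decide whether a change in the costs $x$ is visible at the root. A gate transmits a small signal $u$ with an adjustable effect.

\begin{lemma}\label{lem:gate}
Under Assumptions~\ref{as1}--\ref{as3}, $f(u)=u\diamond0$ is a gate.
\end{lemma}
\begin{proof}
Let $f$ be one-to-one on $\{|u|\le\rho\}$, and let $\mu>0$ be the minimum of $|Bf|$ on $\{\rho/2\le|u|\le\rho\}$. Choose an integer $p\ge1$ such that all entries of $Bf$ are less than $p\mu$ everywhere, and set $\sigma=p\rho$. Given $0<|u|\le\rho/2$, choose an integer $m\ge1$ with $\rho/2\le|mu|\le\rho$. If $f(\xi+u)=f(\xi)+f(u)$ for all $|\xi|\le\sigma$, then $Bf(\pm pmu)=\pm pBf(mu)$. One of these two vectors has an entry at least $p\mu$, a contradiction.
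\end{proof}

A \emph{test network} begins with a node $i_0$ of type $\theta_0$. Exit 1 leads to a through node $i_1$, and the other exits lead to separate paths of through nodes. We keep the exit costs of $i_0$ at $\bar v$ and the costs on these paths at zero. The network \emph{hides a gap} $D\ge0$ from a solver if there are two cost assignments such that:
\begin{itemize}
\item the read-outs at $i_0$ and $i_1$ receive the same data under both;
\item $V^{i_1}=0$ under the first, and $|V^{i_1}|>D$ under the second.
\end{itemize}

\begin{lemma}\label{lem:hide}
Let Assumptions~\ref{as1} and \ref{as2} hold, and suppose that a switch and a gate exist. There are $\bar C$ and $K$ such that, for every $d$:
\begin{itemize}
\item[(i)] a tree test network with at most $Kd$ links hides the gap $0$ from all backward solvers of dimension $d$;
\item[(ii)] a test network with at most $Kd^6$ links hides the gap $0$ from all linear solvers of dimension $d$;
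\item[(iii)] for each $D$, some test network hides the gap $D$ from all linear solvers of dimension $d$.
\end{itemize}
\end{lemma}
\begin{proof}
The networks are constructed in Appendix~\ref{app:hide}.
\end{proof}

\subsection{Mechanisms without a switch}

\begin{lemma}\label{lem:alg}
Let Assumptions~\ref{as1} and \ref{as2} hold, and suppose that no switch exists. Then $\R^L$ carries a commutative and associative bilinear product $a\cdot b$ with the following property. Put
\[
\Phi(v)=v-\frac{v\cdot v}{2!}+\frac{v\cdot v\cdot v}{3!}-\cdots.
\]
For each type there are a vector $\beta_\theta$ and matrices $S^j_\theta$, satisfying $S^j_\theta(a\cdot b)=a\cdot S^j_\theta b$, such that for all $v$,
\begin{equation}\label{eq:alg}
\Phi(F_\theta(v))=\beta_\theta+\sum_jS^j_\theta\,\Phi(v^j).
\end{equation}
If Assumption~\ref{as3} also holds, then so does (\ref{eq:main}).
\end{lemma}
\begin{proof}
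The proof is given in Appendix~\ref{app:alg}.
\end{proof}

\emph{Proof of Theorem~\ref{th:main}:}
If there is no switch, Lemma~\ref{lem:alg} gives (\ref{eq:main}). Then $z^i=e^{-A^{-1}V^i}$ obeys (\ref{eq:intro}) with the weights $r^j_\theta$, and the policy is read out as $G_\theta((C^{ij}-A\log z^j)_j)$. This is case (a).

If there is a switch, Lemmas~\ref{lem:gate} and \ref{lem:hide} apply. Let $\Delta$ be the value of $V^{i_1}$ under the second assignment. The two equilibrium policies at $i_0$ are $\bar Q=G_{\theta_0}(\bar v)$ and $Q'=G_{\theta_0}(\bar v^1+\Delta,\bar v^2,\dots,\bar v^J)$. If $Q'$ is interior, (\ref{eq:wardrop}) gives
\[
\Delta=(\pi^2-\pi^1)(Q')-(\pi^2-\pi^1)(\bar Q).
\]
Since $\bar Q$ is interior, $\Delta\ne0$ implies $Q'\ne\bar Q$. By continuity of $\pi$ at $\bar Q$, there is also $\epsilon>0$ such that $|\Delta|>1$ implies $|Q'-\bar Q|>2\epsilon$. The solver returns the same policy at $i_0$ under both assignments, which proves (i)--(iii). The two cases exclude each other, as $d=L$ shows. \hfill$\blacksquare$

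\subsection{Consequences for the tax}
Theorem~\ref{th:main} determines the recursion. For link-based types, the recursion in turn determines the tax.

\begin{theorem}\label{th:tax}
Let Assumptions~\ref{as1}--\ref{as3} hold.
\begin{itemize}
\item[(i)] If the taxes of $\theta_0$ are bounded, the mechanism is in case (b).
\item[(ii)] In case (a), each link-based type with $J\ge3$ satisfies
\[
\pi^j(Q)=AP\log Q^j+\kappa^j\quad\text{for interior }Q,
\]
for some permutation matrix $P$ and constants $\kappa^j\in\R^L$.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:tax}.
\end{proof}

\subsection{Scalar Bellman equations}
The proofs of Lemma~\ref{lem:hide} and of (\ref{eq:alg}) use only the continuity of the maps $F_\theta$, the identity (\ref{eq:trans}), and the local injectivity of $\diamond$. They therefore apply to Markov decision processes, risk-sensitive control and zero-sum Markov games. Here we let the read-outs return costs-to-go.

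\begin{corollary}\label{cor}
Let $L=1$, and let $\{F_\theta\}$ be a family of nondecreasing maps satisfying (\ref{eq:trans}), including the through type. Assume that one of them is strictly increasing in two of its arguments on a nonempty open set. Suppose that for each $\bar C$ there are $d$ and $D$ such that every network has a linear solver of dimension $d$ returning all $V^i$ to within $D$. Then there are $\lambda\in\R$, constants $\kappa_\theta$ and probability vectors $R_\theta$ with
\[
F_\theta(v)=\kappa_\theta-\frac1\lambda\log\sum_jR^j_\theta e^{-\lambda v^j}.
\]
For $\lambda=0$, this is read as $\kappa_\theta+\sum_jR^j_\theta v^j$.
\end{corollary}
\begin{proof}
If all $F_\theta$ are affine, take $\lambda=0$. Otherwise some $F_\theta$ is not affine along some coordinate line. Indeed, monotonicity and (\ref{eq:trans}) make $F_\theta$ Lipschitz, and a Lipschitz multi-affine function is affine. This gives a tree function $f$ with $f(0)=0$ that is not linear on some interval $[-\sigma,\sigma]$. If $f$ were not a gate, it would be linear on arbitrarily fine grids in this interval, and hence linear on it.

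By Lemma~\ref{lem:hide}(iii) with gap $2D$, there is no switch. So (\ref{eq:alg}) holds with $a\cdot b=\lambda ab$, and $\lambda\neq0$ because some $F_\theta$ is not affine. Hence $e^{-\lambda F_\theta}=\beta'_\theta+\sum_jS^j_\theta e^{-\lambda v^j}$. Now (\ref{eq:trans}) gives $\beta'_\theta=0$, and positivity of the left side gives $S^j_\theta\ge0$.
\end{proof}

With $\lambda=1-\alpha$, these are the Bellman equations of \cite[Theorem~1]{dt}. Within the stated class, no others are linearly solvable.

\section{Illustrations}\label{sec:ill}

\subsection{Bounded tolls}
Let team $l$ pay $h(Q^j_l/R^j)$ at branching nodes, where $h$ is continuous and strictly increasing on $[0,\infty)$. The one-step equilibrium minimizes a strictly convex function on a compact set, so Assumption~\ref{as1} holds. By Lemma~\ref{lem:as} and Theorem~\ref{th:tax}(i), the mechanism is in case (b). This covers affine tolls, power laws, and $h(q)=\log(q+\gamma)$ for every $\gamma>0$.

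For one team, two exits and $\pi^j=2Q^j-1$, a switch can be written down. Here
\[
F(v^1,v^2)=\min\{(v^1+v^2)/2,\ v^1+1,\ v^2+1\}.
\]
Take $g=F(F(x_1,y_1),F(x_2,y_2))$, $x(s)=(2s,-2s)$, $y^0=(0,0)$ and $y^1=(-2,2)$. Then $g(x(s),y^0)=g(x(0),y^1)=0$, whereas $g(x(1),y^1)=-1$.

\subsection{Location-dependent tax matrices}
Suppose (\ref{eq:logtax}) is used with $A$ at one type and with $A'$ at another, both having at least three exits. By Theorem~\ref{th:tax}(ii), the mechanism is in case (b) unless $A$ and $A'$ agree up to the order of their columns. For $L=1$, this is the recursion of the nested recursive logit model \cite{mff}. Its nonlinearity therefore cannot be removed by adding a bounded number of unknowns per node.

\subsection{A budget-balanced mechanism}
Theorem~\ref{th:tax}(ii) fails for taxes that are not link-based, and a TSO can exploit this. Let $a>0$ and $\omega(t)=\int_0^1e^{st}ds$, an increasing bijection from $\R$ onto $(0,\infty)$. For interior $Q$, set
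\[
\pi^j_l(Q)=a\,\omega^{-1}\big(\mu_lQ^j_l/R^j\big),
\]
where $\mu_l>0$ is the unique number for which $\sum_jQ^j_l\pi^j_l=0$. Every team then pays zero net tax at every node, in or out of equilibrium.

Since $t\omega(t)=e^t-1$, the budget condition is equivalent to $\sum_jR^je^{\pi^j_l/a}=1$. Hence (\ref{eq:wardrop}) has the unique solution
\[
e^{-V_l/a}=\sum_jR^je^{-v^j_l/a},\qquad Q^j_l\propto R^j\omega\Big(\frac{V_l-v^j_l}{a}\Big).
\]
This mechanism is in case (a), with $A=aI$.

\section{Conclusion and Future Work}\label{sec:conc}
For taxes on turning fractions that satisfy Assumptions~\ref{as1}--\ref{as3}, the recursion of \cite{pt} is, up to its weights, the only one that admits linear solvers of bounded dimension. Extra unknowns, forward-backward coupling and a small constant error do not enlarge the class. These are statements about linear representations and not about running time, since the nonlinear backward recursion remains available in case (b).

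We do not know whether the exponent $6$ is optimal, and we have not bounded the size of the networks in Theorem~\ref{th:main}(b)(iii). Tolls that depend on absolute flows, and tolls with several one-step equilibria, are not covered.

\begin{thebibliography}{99}
\bibitem{tnj} T. Tanaka, E. Nekouei, and K. H. Johansson, ``Linearly solvable mean-field road traffic games,'' arXiv:1808.05305, 2018.
\bibitem{tnpj} T. Tanaka, E. Nekouei, A. R. Pedram, and K. H. Johansson, ``Linearly solvable mean-field traffic routing games,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 2, pp. 880--887, 2021.
\bibitem{pt} A. R. Pedram and T. Tanaka, ``Linearly-solvable mean-field approximation for multi-team road traffic games,'' in \emph{Proc. IEEE CDC}, 2019, pp. 1243--1248.
\bibitem{todorov} E. Todorov, ``Linearly-solvable Markov decision problems,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol. 19, 2006.
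\bibitem{kappen} H. J. Kappen, ``Linear theory for control of nonlinear stochastic systems,'' \emph{Phys. Rev. Lett.}, vol. 95, 200201, 2005.
\bibitem{ffk} M. Fosgerau, E. Frejinger, and A. Karlstr\"om, ``A link based network route choice model with unrestricted choice set,'' \emph{Transp. Res. B}, vol. 56, 2013.
\bibitem{dt} K. Dvijotham and E. Todorov, ``A unifying framework for linearly solvable control,'' in \emph{Proc. UAI}, 2011; arXiv:1202.3715.
\bibitem{soper} B. C. Soper, C. J. Miller, and D. M. Merl, ``Linearly solvable general-sum Markov games,'' in \emph{Proc. Allerton Conf.}, 2024.
\bibitem{tomar} M. Tomar and T. Tanaka, ``Linearly solvable continuous-time general-sum stochastic differential games,'' arXiv:2604.07479, 2026.
\bibitem{hlp} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}. Cambridge Univ. Press, 1934.
\bibitem{ks} M. Kupper and W. Schachermayer, ``Representation results for law invariant time consistent functions,'' \emph{Math. Financ. Econ.}, vol. 2, 2009.
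\bibitem{svin} S. I. Svinolupov, ``On the analogues of the Burgers equation,'' \emph{Phys. Lett. A}, vol. 135, 1989.
\bibitem{nech} E. I. Nechiporuk, ``A Boolean function,'' \emph{Soviet Math. Dokl.}, vol. 7, 1966.
\bibitem{abelson} H. Abelson, ``Lower bounds on information transfer in distributed computations,'' \emph{J. ACM}, vol. 27, 1980.
\bibitem{wagstaff} E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne, and I. Posner, ``Universal approximation of functions on sets,'' \emph{J. Mach. Learn. Res.}, vol. 23, 2022.
\bibitem{fm} R. Freese and R. McKenzie, \emph{Commutator Theory for Congruence Modular Varieties}. Cambridge Univ. Press, 1987.
\bibitem{debreu} G. Debreu, ``Topological methods in cardinal utility theory,'' in \emph{Mathematical Methods in the Social Sciences}. Stanford Univ. Press, 1960.
\bibitem{goldbring} I. Goldbring, ``Hilbert's fifth problem for local groups,'' \emph{Ann. of Math.}, vol. 172, 2010; arXiv:0708.3871.
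\bibitem{mff} T. Mai, M. Fosgerau, and E. Frejinger, ``A nested recursive logit model for route choice analysis,'' \emph{Transp. Res. B}, vol. 75, 2015.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

We use the following consequence of the Borsuk--Ulam theorem.

\emph{(BU) If $p<m$, a continuous map $[0,1]^m\to\R^p$ takes the same value at two points $s,s'$ with $s_a=0$ and $s'_a=1$ for some index $a$.}

Indeed, the boundary of the cube is an $(m-1)$-sphere with antipodal map $s\mapsto\one-s$, and some antipodal pair has a common image.

Let $g$ be the switch and $\delta=g(x(1),y^1)$. By stopping the path early and reparametrizing, we can make $\delta$ nonzero and as small as we wish. All costs used below lie in a bounded set that does not depend on $d$ or $D$, and this fixes $\bar C$.

A complete binary tree of $\diamond$ operations of height $h$ needs $O(2^h)$ links. This includes padding, because each of the $2^{h-\ell}$ operations at height $\ell$ needs $O(\ell)$ links for its constant branches.

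\emph{Part (i).} Choose $m=2^h$ with $d<m\le2d$. Combine $m$ copies $g(x(s_a),y_a)$, $a\le m$, by a complete binary tree of $\diamond$ operations. Join $i_1$ to its root by a cost-free link. The network is a tree with $O(d)$ links.

Consider a backward solver. The variables are costs of final links, so the unknown at the tail of such a link is a continuous function of that one variable. All coefficients further upstream are constant. The unknown at the root therefore has the form
\[
\alpha(s)+\beta(y_1,\dots,y_m),
\]
with $\alpha:[0,1]^m\to\R^d$ continuous. Take $s,s',a$ from (BU) applied to $\alpha$. Set $y_a=y^1$, and $y_b=y^0$ for $b\ne a$. The read-outs at $i_0$ and $i_1$ receive the same data under $s$ and $s'$.

Under $s$, all copies have value $0$, so $V^{i_1}=0$. Under $s'$, copy $a$ has value $\delta$ and the others have value $0$. Then $V^{i_1}$ is the image of $\delta$ under $h$ maps of the form $u\mapsto u\diamond0$ or $u\mapsto0\diamond u$. These fix $0$ and are one-to-one near it. So $V^{i_1}\ne0$, provided $\delta$ was chosen small enough for this $h$.

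\emph{Parts (ii) and (iii).} We proceed in four steps.

\emph{Step 1: What crosses a cut.} Let $\mathcal K$ be a set of nodes, and let $\partial$ be the set of endpoints of the links between $\mathcal K$ and its complement. Suppose that these links have fixed costs, and that the costs of the links inside $\mathcal K$ depend continuously on a parameter $s$.

For a given solver, consider the vectors $(z^i)_{i\in\mathcal K\cup\partial}$ that satisfy the equations of the nodes in $\mathcal K$. These equations are linearly independent, because (\ref{eq:solver}) is nonsingular. Their solutions thus form an affine space of constant dimension that varies continuously with $s$.

Restriction to $\partial$ is one-to-one on this space. Otherwise, the difference of two solutions, extended by zero, would be a nonzero solution of the homogeneous form of (\ref{eq:solver}). Hence the image $\mathcal R(s)\subset\R^p$, where $p=d\cdot\#\partial$, is also a continuously varying affine space of constant dimension. We encode it continuously by $p^2+p$ numbers: the orthogonal projector onto its direction, and its point nearest the origin.

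If $\mathcal R(s)=\mathcal R(s')$, the solution of (\ref{eq:solver}) under $s$ can be modified on $\mathcal K\setminus\partial$ to give the solution under $s'$. So, whatever the other costs are, replacing $s$ by $s'$ does not change the data of any read-out outside $\mathcal K$.

\emph{Step 2: A block with $k^3$ parameters and a cut of size $O(k)$.} Let $f$ be the gate, and for $|\xi|\le\sigma$ put
\[
\gamma_\xi(u)=f(\xi+u)-f(\xi).
\]
This is realized by the network of $f$ and two through nodes with costs $\xi$ and $-f(\xi)$. Note that $\gamma_\xi(0)=0$.

For $k=2^h$ we build a block with one first node and one last node. Costs-to-go in the block are measured relative to the last node, which (\ref{eq:trans}) permits. From downstream to upstream, the block has three parts.

The \emph{inputs} hold $k$ copies $x_1,\dots,x_k$ of the group $x$, $k$ copies $y_1,\dots,y_k$ of the group $y$, and the constant $0$. Each of these $O(k)$ vectors is the cost of the link leaving a through node, which is followed by a cost-free path to the last node.

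The \emph{core} $\mathcal K$ contains, for each $(a,b,c)\in\{1,\dots,k\}^3$, a copy of
\[
\gamma_{\xi_{abc}}\big(g(x_a,y_b)\big).
\]
For each $c$, a complete binary tree of $\diamond$ operations combines the $k^2$ copies with third index $c$ into an output $u_c$. Inputs are shared: all branches that need the same input merge inside the core, along cost-free through nodes, and then reach that input by a single cost-free link. Constant branches, after their costs are paid, merge in the same way into the input $0$.

The \emph{head} reaches each output $u_c$ by a single cost-free link, and adds an adjustable offset to it. It combines the $k$ results by a complete binary tree of operations
\[
(u,u')\mapsto\gamma_\zeta(u)\diamond u',
\]
each with its own parameter $|\zeta|\le\sigma$. Its constant branches bypass the core. Its root is the first node of the block.

The block has $O(k^3)$ links, and $\#\partial\le K_1k$ for a constant $K_1\ge1$. Let $k$ be the least power of two exceeding $2K_1^2d^2$. Then $p^2+p<k^3$, and the block has $O(d^6)$ links.

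\emph{Step 3: Every parameter can be exposed.} Below, each $x_a$ is $x(0)$ or $x(1)$, and each $y_b$ is $y^0$ or $y^1$. Each copy of $g$ then has value $0$ or $\delta$. By continuity and compactness, all signals entering the operations $\gamma$ and $\diamond$ below tend to zero with $\delta$, uniformly in the parameters. We fix $\delta\ne0$ so small that the gate property and the injectivity of $\diamond$ apply to all of them. We then choose $|\xi^*|\le\sigma$ with $\gamma_{\xi^*}(\delta)\ne\gamma_0(\delta)$, and put
\[
\xi_{abc}=s_{abc}\,\xi^*,\qquad s\in[0,1]^{k^3}.
\]

Let $s_{abc}=0$ and $s'_{abc}=1$ for some $(a,b,c)$. Set $x_a=x(1)$ and $y_b=y^1$, and set all other inputs to $x(0)$ and $y^0$. Then $g(x_{a'},y_{b'})$ equals $\delta$ if $(a',b')=(a,b)$, and $0$ otherwise. So $u_c$ is the image of $\gamma_{\xi_{abc}}(\delta)$ under a fixed composition of the maps $u\mapsto u\diamond0$ and $u\mapsto0\diamond u$. It follows that $u_c(s)\ne u_c(s')$.

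Give output $c'$ the offset $-u_{c'}(s)$, for every $c'$. Under $s$, all signals in the head are zero, whatever its parameters are. Under $s'$, at least one signal entering the head is nonzero.

We now choose the parameters $\zeta$ from the leaves to the root, so that under $s'$ an operation with arguments $(u,u')\ne(0,0)$ has a nonzero result. If $u=0$, the result is $0\diamond u'\ne0$. If $u\ne0$, two choices of $\zeta$ give different values of $\gamma_\zeta(u)$. They then give different results, and one of these is nonzero. Thus the block has value $0$ under $s$ and a nonzero value under $s'$.

For each $(a,b,c)$, the maximum over the head parameters of the norm of the latter value is a continuous positive function on the compact set of such pairs $(s,s')$. It is therefore at least some $\eta>0$ that does not depend on the solver.

\emph{Step 4: Blocks in series.} Place $N$ blocks in series after $i_1$. By (\ref{eq:trans}), $V^{i_1}$ is the sum of their values. Given a solver of dimension $d$, apply (BU) to the encoding of $\mathcal R(s)$ in each core, and set the inputs and the head of each block as in Step 3.

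Each block now has two settings of its core. One gives the value $0$, and the other gives a value of norm at least $\eta$. For at least $N/(2L)$ blocks, this norm is attained in the same coordinate and with the same sign.

Let the first assignment use the zero setting in every block, and let the second use the other setting in just those blocks. Then $V^{i_1}=0$ under the first, and $|V^{i_1}|\ge N\eta/(2L)$ under the second. Changing one core at a time and using Step 1, we see that the read-outs at $i_0$ and $i_1$ receive the same data. Taking $N=1$ proves (ii), and taking $N>2LD/\eta$ proves (iii).

\subsection{Proof of Lemma~\ref{lem:alg}}\label{app:alg}

In Steps 1--3, ``small'' means lying in a neighborhood of $0$ that depends only on the mechanism and is shrunk finitely many times. By Assumption~\ref{as2} and invariance of domain, the maps $(x,y)\mapsto(x,x\diamond y)$ and $(x,y)\mapsto(x\diamond y,y)$ are homeomorphisms between neighborhoods of the origin. So, among small vectors, any two of $x$, $y$ and $x\diamond y$ determine the third, uniquely and continuously.

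\emph{Step 1: Compensation.} For small $u,u'$, let $\tau(u,u')$ be the small solution $w$ of
\[
u'\diamond w=u\diamond0.
\]
Then $\tau$ is continuous, $\tau(u,u)=0$, and $\tau(u,\cdot)$ is one-to-one.

Let $p(x,y)$ be a tree function, let $x(s)$ be a segment, and put $p_b(s)=p(x(s),y^b)$ for two points $y^0,y^1$. We claim that if all $p_b(s)$ are small, then
\begin{equation}\label{eq:tau}
\tau(p_0(0),p_0(1))=\tau(p_1(0),p_1(1)).
\end{equation}
Put $w(s)=\tau(p_0(0),p_0(s))$, and let $\eta^b$ be the small solution of $(p_b(0)\diamond0)\diamond\eta^b=0$. Consider the tree function
\[
g\big((x,w),(y,\eta)\big)=\big(p(x,y)\diamond w\big)\diamond\eta
\]
along the path $(x(s),w(s))$. With $(y^0,\eta^0)$ it vanishes for all $s$, and with $(y^1,\eta^1)$ it vanishes at $s=0$. As there is no switch, it also vanishes with $(y^1,\eta^1)$ at $s=1$. Cancelling $\eta^1$ gives $p_1(1)\diamond w(1)=p_1(0)\diamond0$, which is (\ref{eq:tau}).

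\emph{Step 2: A local group.} Define a continuous operation on small vectors by
\[
(x\diamond0)\oplus(0\diamond y)=x\diamond y.
\]
It has identity $0$, and $u\oplus v=0$ has a small solution $v$ that is continuous in $u$. Apply (\ref{eq:tau}) to $x\diamond y$, with either variable moving along the segment. This gives
\begin{equation}\label{eq:inv}
\tau(u,u')=\tau(u\oplus v,u'\oplus v)=\tau(v\oplus u,v\oplus u').
\end{equation}
In particular, $\tau(v,u\oplus v)=\tau(0,u)=\tau(v,v\oplus u)$, so $\oplus$ is commutative. Moreover,
\begin{align*}
\tau\big(v\oplus w,(u\oplus v)\oplus w\big)&=\tau(v,u\oplus v)=\tau(0,u)\\
&=\tau\big(v\oplus w,u\oplus(v\oplus w)\big),
\end{align*}
so $\oplus$ is associative. A small ball is thus a commutative local group.

Goldbring's theorem \cite{goldbring} states that every locally Euclidean local group is locally isomorphic to a Lie group. Here the Lie group has dimension $L$ and is commutative near its identity. Hence there is a homeomorphism $\phi$ between neighborhoods of $0$ in $\R^L$ with
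\[
\phi(u\oplus v)=\phi(u)+\phi(v).
\]
By (\ref{eq:inv}), $\tau(u,u')=\tau\big(0,\phi^{-1}(\phi(u')-\phi(u))\big)$. So (\ref{eq:tau}) becomes
\begin{equation}\label{eq:mixed}
\phi(p_0(1))-\phi(p_0(0))=\phi(p_1(1))-\phi(p_1(0)).
\end{equation}

\emph{Step 3: The product.} For small $c$, apply (\ref{eq:mixed}) to $p=c+x\diamond y$. We obtain
\[
\phi(c+(u\oplus v))-\phi(c+u)-\phi(c+v)+\phi(c)=0.
\]
So $a\mapsto\phi(c+\phi^{-1}(a))-\phi(c)$ is continuous and additive on a fixed ball, and hence linear there. That is, for a matrix $E(c)$ and small $c,u$,
\begin{equation}\label{eq:cocycle}
\phi(c+u)=\phi(c)+E(c)\phi(u).
\end{equation}
The values of $\phi$ span $\R^L$, so $E$ is continuous and $E(0)=I$. Expanding $\phi(c+c'+u)$ in two ways gives $E(c+c')=E(c)E(c')$. These matrices commute, so their principal logarithms are additive in $c$. Thus $E(c)=e^{-\Lambda(c)}$, where $\Lambda$ is linear and has commuting values. We use this formula to define $E(c)$ for all $c$.

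Integrating (\ref{eq:cocycle}) against a smooth bump function of $u$ shows that $\phi$ is smooth near $0$. Differentiating it at $u=0$ gives $D\phi(c)=E(c)D\phi(0)$. If $D\phi(0)$ had a kernel, $\phi$ would be constant along it. So $D\phi(0)$ is invertible, and after replacing $\phi$ by $D\phi(0)^{-1}\phi$ we have $D\phi=E$.

Define $a\cdot b=\Lambda(a)b$. This equals $-D^2\phi(0)(a,b)$, so it is commutative. Since the values of $\Lambda$ commute, $a\cdot(b\cdot c)=b\cdot(a\cdot c)$, which together with commutativity gives associativity. After adjoining a unit, $\Phi(v)=1-e^{-v}$ in this algebra. Hence, for all $c$ and $u$,
\begin{equation}\label{eq:Phi}
\Phi(c+u)=\Phi(c)+E(c)\Phi(u),\qquad D\Phi=E.
\end{equation}
In particular, $\Phi$ is a local diffeomorphism everywhere, and $\Phi=\phi$ near $0$.

\emph{Step 4: From local to global.} Let $p(x,y)$ be any tree function. We claim that the mixed differences of $H=\Phi(p)$ vanish, that is,
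\[
H(x^1,y^1)-H(x^0,y^1)-H(x^1,y^0)+H(x^0,y^0)=0.
\]
Near a given point $(\bar x,\bar y)$, (\ref{eq:mixed}) applies to the tree function $p-p(\bar x,\bar y)$. By (\ref{eq:Phi}), the claim then holds for $p$ near that point. For general points, divide the product of the two segments into sufficiently small rectangles and add their mixed differences.

Applying the claim to one argument of $F_\theta$ at a time gives
\[
\Phi(F_\theta(v))=\beta_\theta+\sum_j\psi_j(v^j),
\]
with $\psi_j$ continuous and $\psi_j(0)=0$. Now substitute $v^j=c+x\diamond y$, with $c$ arbitrary, and apply the claim again. As in Step 3, $\psi_j(c+u)-\psi_j(c)$ is a linear function of $\Phi(u)$ for small $u$. By (\ref{eq:Phi}), $\psi_j$ is an affine function of $\Phi$ near every point. So $D\psi_j(D\Phi)^{-1}$ is locally constant, and hence equal to a constant matrix $S^j_\theta$. This proves (\ref{eq:alg}).

Finally, apply $\Phi$ to (\ref{eq:trans}), expand both sides by (\ref{eq:alg}) and (\ref{eq:Phi}), and differentiate in $v^j$ at $0$. The result is $S^j_\theta E(c)=E(c)S^j_\theta$. So $S^j_\theta$ commutes with every $\Lambda(a)$, as required.

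\emph{Step 5: The role of Assumption~\ref{as3}.} Let $f(u)=u\diamond0$. By (\ref{eq:alg}) and (\ref{eq:Phi}),
\[
\Phi(f(u))=S\Phi(u),\qquad S=E\big(\bar v^1-F_{\theta_0}(\bar v)\big)S^1_{\theta_0}.
\]
Since $f$ is one-to-one near $0$, the matrices $S$ and $S^1_{\theta_0}$ are invertible. The same holds for $S^2_{\theta_0}$.

Suppose that $\nu\ne0$ and $\nu\cdot\nu=0$. As $S$ commutes with multiplications, $(S\nu)\cdot(S\nu)=S(S(\nu\cdot\nu))=0$. Hence, for all real $t$,
\[
\Phi(f(t\nu))=tS\nu=\Phi(tS\nu).
\]
The set of $t$ with $f(t\nu)=tS\nu$ is closed and contains $0$. It is open because $\Phi$ is locally one-to-one. So it is all of $\R$, and the range of $Bf$ contains a line. This contradicts Assumption~\ref{as3}.

The algebra therefore has no nonzero nilpotent element. By Wedderburn's theorem, it is a direct product of copies of $\R$ and $\mathbb C$, and in particular it has a unit. Then $S^j_\theta$ is multiplication by the image $r^j_\theta$ of the unit, and (\ref{eq:alg}) reads
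\[
e^{-F_\theta(v)}=\beta'_\theta+\sum_jr^j_\theta\cdot e^{-v^j}
\]
in this algebra. By (\ref{eq:trans}), $\beta'_\theta=0$.

Suppose there is a complex factor. For $\theta_0$, the components of $r^1$ and $r^2$ in that factor are nonzero. The first two terms of the sum can then be arbitrary nonzero complex numbers, so the sum can be made to vanish. The left side never vanishes, which is a contradiction.

Hence there is an algebra isomorphism $A$ from $(\R^L,\odot)$ onto $(\R^L,\cdot)$. Applying $A^{-1}$ and renaming the weights gives (\ref{eq:main}). The weights are nonnegative because the left side of (\ref{eq:main}) is positive for all $v$.

\subsection{Proof of Theorem~\ref{th:tax}}\label{app:tax}

Suppose that (\ref{eq:main}) holds and that $F_\theta$ is one-to-one in $v^j$ near some point. Then all entries of $r^j_\theta$ are positive, so $F_\theta$ is one-to-one in $v^j$ everywhere. It follows that every team uses exit $j$ at every $v$. Otherwise we could raise $v^j_l$ without changing the solution of (\ref{eq:wardrop}).

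\emph{Part (i).} In case (a), this observation applies to exit 1 of $\theta_0$. Then (\ref{eq:wardrop}) gives $\pi^2_l-\pi^1_l\ge v^1_l-v^2_l$ at the equilibrium for each $v$. So the taxes are unbounded.

\emph{Part (ii).} By Lemma~\ref{lem:as}, the observation applies to all exits. So all weights $r^j$ are positive and all equilibria are interior. For interior $Q$, put
\[
w^j=H^j(Q^j):=r^j\odot e^{A^{-1}h^j(Q^j)}.
\]
The pair $(Q,0)$ solves (\ref{eq:wardrop}) for $v=-\pi(Q)$, so (\ref{eq:main}) gives $\sum_jw^j=\one$. Thus $w$ is an interior policy. Conversely, given an interior $w$, the point $v^j=-A\log(w^j/r^j)$ has $F_\theta(v)=0$, and its equilibrium policy is mapped to $w$. Therefore each $H^j$ maps the open cube $(0,1)^L$ onto itself.

Let $j\ne j'$, and let $q,q'$ be points of the cube with $q+q'<\one$. Since $J\ge3$, they are the $j$-th and $j'$-th parts of an interior policy. Moving a small vector $u$ from exit $j'$ to exit $j$ gives
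\[
H^j(q+u)-H^j(q)=H^{j'}(q')-H^{j'}(q'-u).
\]
The left side is thus locally independent of $q$. By continuity, $H^j$ is locally affine, and hence affine. The same identity shows that all $H^j$ have a common linear part $P$.

An affine map of the cube onto itself is a symmetry of the cube. So each coordinate of $H^j(q)$ has the form $q_l$ or $1-q_l$, with the same choice for all $j$. The second form would make that coordinate of $\sum_jw^j$ equal to $J-1\ne1$. Hence $P$ is a permutation matrix and $H^j(q)=Pq$. Taking logarithms gives
\[
\pi^j(Q)=AP\log Q^j-A\log r^j.
\]

\end{document}
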